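# A sharp inner tolerance for two-sided Rayleigh quotient iteration with subspace acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case inner tolerances are determined for inexact two-sided eigenvalue iterations with subspace acceleration. The setting is a simple finite eigenvalue of a regular pencil, exact arithmetic, one starting pair, no restarts, and selection of the Petrov value closest to the previous one. Accelerated two-sided Rayleigh quotient iteration, with inner residuals orthogonal to the current Petrov vectors, is shown to converge locally with R-order at least $3/2$ if the relative inner residuals are $O(r^{-1/2})$, where $r$ is the outer residual norm. No assumption on the projected pencils is needed.

This tolerance cannot be enlarged. For every pencil with three further simple finite eigenvalues, and every positive continuous tolerance function which is not $O(r^{-1/2})$, there are runs which start arbitrarily close to the eigenvectors and have no Petrov value near the eigenvalue from the third step on. Only the first two steps use inexact solves. For accelerated two-sided Jacobi-Davidson and inverse iteration with their usual stopping criteria, the same happens for every positive continuous tolerance function of $r$. In the Rayleigh quotient and Jacobi-Davidson cases these runs are produced by a tuned Petrov-Galerkin solver, with step-dependent preconditioners arbitrarily close to the shifted matrices.

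## 1 Motivation

We consider the computation of an eigentriple

$$Ax=\lambda Mx,\qquad A^Hy=\overline\lambda M^Hy,\qquad y^HMx=1, \tag{1}$$

where $A,M\in\mathbb C^{n\times n}$ form a regular pencil and $\lambda$ is finite and simple. Two-sided inverse iteration (TII), two-sided Rayleigh quotient iteration (TRQI) [8, 9] and the two-sided Jacobi-Davidson method (TJD) [5, 14] solve a forward and an adjoint linear system in each step.

Building on Hochstenbach and Sleijpen [5], Freitag and Kürschner [3] showed that inexact TRQI converges quadratically for a small fixed inner tolerance. They also showed that a tolerance proportional to the outer residual restores cubic convergence of TRQI and linear convergence of TII, and they constructed a tuned preconditioner under which TRQI and TJD are equivalent. These results concern iterations which retain only the latest pair of vectors. The case of subspace acceleration is left as future work in [3, Section 6].

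With acceleration, the next triple is extracted from all vectors computed so far, and good subspaces need not give a good triple. For orthogonal projection this is usually excluded by the uniform separation condition of Jia and Stewart [7]; see [4] for a recent use. For a two-sided interpolatory method with exact solves, Aziz, Mengi and Voigt [1] prove quadratic convergence assuming a lower bound on the smallest singular value of a projected matrix.

On the negative side, Shao [13] gives prescribed subspaces on which the Ritz values of a pencil fail to converge. Unfavourable Ritz values over a whole run were constructed for the Lanczos method by Scott [12] and for the Arnoldi method by Duintjer Tebbens and Meurant [2]. These works do not decide whether a two-sided inner-outer iteration, started next to the solution, can itself generate harmful subspaces.

Here we determine when it can. Let the relative inner tolerance be $\varphi(r)$, where $r$ is the outer residual norm and $\varphi$ is positive and continuous. Under the conventions of Section 2.1, and for every pencil with three further simple finite eigenvalues, the outcome is as follows.

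| Method | Sufficient without acceleration | Necessary and sufficient with acceleration |
|---|---|---|
| TII, shift close to $\lambda$ | $\varphi(r)=\eta r$, $\eta$ small [3] | no $\varphi$ suffices |
| TJD | small constant $\varphi$ ([5], for $M=I$) | no $\varphi$ suffices |
| TRQI | $\varphi(r)=o(r^{-1})$ (Lemma 1) | $\varphi(r)=O(r^{-1/2})$ |

Thus the quadratic and cubic orders in [3] survive acceleration, the result for TII does not, and the stopping criteria of the two equivalent methods behave differently. Tolerances above one make sense for TRQI because of a Galerkin condition on the inner residuals. For the Hermitian iteration without acceleration, such tolerances were studied by Jia [6].

Section 2 contains the convergence theory and Section 3 the counterexamples. Section 4 realizes the counterexamples by tuned inner iterations, and Section 5 gives a $4\times4$ instance.

**Notation used in this paper.** Norms are Euclidean, and $C(z):=A-zM$. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$, and $a\asymp b$ if also $b\lesssim a$. In all proofs $A$ is replaced by $A-\lambda M$, so that $\lambda=0$.

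## 2 Convergence theory for accelerated two-sided RQI

### 2.1 The methods and their stopping criteria

Let $U,V$ be bases of subspaces $\mathcal U,\mathcal V$ of equal dimension. The *Petrov values* of $(\mathcal U,\mathcal V)$ are the zeros of $\det V^HC(z)U$. The corresponding right and left null vectors, multiplied by $U$ and $V$, are the *Petrov vectors*.

**Algorithm 1:** Two-sided iteration with subspace acceleration

**Input:** $u_1,v_1$ with $v_1^HMu_1\ne0$.

1. Set $\lambda_1=v_1^HAu_1/v_1^HMu_1$, $\mathcal U_1=\operatorname{span}\{u_1\}$, $\mathcal V_1=\operatorname{span}\{v_1\}$. For $k=1,2,\dots$ perform steps 2–5.
2. Stop if $\lambda_k$ is an eigenvalue of the pencil.
3. Choose a shift $\theta_k$, put $C_k=C(\theta_k)$, and compute expansion vectors $\tilde u_k,\tilde v_k$.
4. Set $\mathcal U_{k+1}=\mathcal U_k+\operatorname{span}\{\tilde u_k\}$ and $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{\tilde v_k\}$.
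5. Select a Petrov triple $(\lambda_{k+1},u_{k+1},v_{k+1})$ of these spaces with $\lambda_{k+1}$ closest to $\lambda_k$.

The outer residuals are $r_{u_k}=C(\lambda_k)u_k$ and $r_{v_k}=C(\lambda_k)^Hv_k$, and we put

$$r_k:=\max\{\|r_{u_k}\|/\|u_k\|,\ \|r_{v_k}\|/\|v_k\|\}.$$

In **TII** the shift $\theta_k\equiv\theta$ is not an eigenvalue. As in [3, (9)], the inner residuals $g_k^R=C_k\tilde u_k-Mu_k$ and $g_k^L=C_k^H\tilde v_k-M^Hv_k$ must satisfy

$$\|g_k^R\|\le\xi_k\|Mu_k\|,\qquad \|g_k^L\|\le\xi_k\|M^Hv_k\|. \tag{2}$$

In **TRQI** we take $\theta_k=\lambda_k$ and require (2) together with

$$v_k^Hg_k^R=0,\qquad u_k^Hg_k^L=0. \tag{3}$$

Condition (3) is a normalization of $\tilde u_k$ and $\tilde v_k$. The tuned Petrov-Galerkin iterates of [3] satisfy it automatically, because their test spaces contain $v_k$ and $u_k$. For other solvers see Remark 3.

In **TJD** we take $\theta_k=\lambda_k$, $\tilde u_k=u_k+s_k$ and $\tilde v_k=v_k+t_k$, where $s_k\perp M^Hv_k$, $t_k\perp Mu_k$, and

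$$\|\Pi_1C_k(u_k+s_k)\|\le\xi_k\|r_{u_k}\|,\qquad \|\Pi_2^HC_k^H(v_k+t_k)\|\le\xi_k\|r_{v_k}\|. \tag{4}$$

Here $\Pi_1=I-Mu_kv_k^H/(v_k^HMu_k)$ and $\Pi_2=I-u_kv_k^HM/(v_k^HMu_k)$. This is the usual relative residual test for the correction equations.

Expansions, and runs, which satisfy the respective conditions are called *admissible*.

To measure errors, let $\mathcal X=(M^Hy)^\perp$ and $\mathcal Y=(Mx)^\perp$. Since $\lambda$ is simple, there is $\psi>0$ with $\|C(\lambda)d\|\ge\psi\|d\|$ on $\mathcal X$ and $\|C(\lambda)^He\|\ge\psi\|e\|$ on $\mathcal Y$. Moreover,

$$y^HC(z)x=\lambda-z,\qquad y^HC(z)d=e^HC(z)x=0\qquad(d\in\mathcal X,\ e\in\mathcal Y). \tag{5}$$

Near the eigenvectors we scale the iterates as

$$u_k=x+d_k,\quad v_k=y+e_k,\quad d_k\in\mathcal X,\quad e_k\in\mathcal Y,\qquad \delta_k:=\max\{\|d_k\|,\|e_k\|\}.$$

### 2.2 Convergence under inexact solves

In this subsection all constants depend only on $\|C(\lambda)\|$, $\|M\|$, $\|x\|$, $\|y\|$, $\psi$ and the number $\eta$ below. In particular they do not depend on $n$ or $k$.

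**Lemma 1** (One inexact solve; cf. [3, Theorem 2])**.** *If $\delta_k$ is small enough, then $|\lambda_k-\lambda|\lesssim\delta_k^2$ and $r_k\asymp\delta_k$. If also $\lambda_k\ne\lambda$ and $\xi_k\delta_k$ is small enough, then $\lambda_k$ is not an eigenvalue, and admissible TRQI expansions are nonzero multiples of $x+\tilde d$ and $y+\tilde e$ with $\tilde d\in\mathcal X$, $\tilde e\in\mathcal Y$ and*

$$\|\tilde d\|,\ \|\tilde e\|\lesssim(\xi_k+\delta_k)\,|\lambda_k-\lambda|.$$

*Proof.* Drop the index and write $\theta=\lambda_k$. By (5), $\theta=e^HAd/(1+e^HMd)$. Hence $r_u=Ad+O(\delta^2)$ and $r_v=A^He+O(\delta^2)$, which gives the first claims. For $0<|\theta|<\psi/\|M\|$, the matrix $C(\theta)$ is nonsingular by (5) and the definition of $\psi$.

Write $\tilde u=ax+w$ with $w\in\mathcal X$. Multiplying $C(\theta)\tilde u=Mu+g^R$ by $y^H$ and using (3) yields

$$-a\theta=1-e^Hg^R,\qquad C(\theta)w=Md+g^R+(e^Hg^R)Mx.$$

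Therefore $|a\theta|\ge1/2$ and $\|w\|\lesssim\xi+\delta$. Take $\tilde d=w/a$. The adjoint system is treated in the same way. □

Without acceleration, Lemma 1 gives $\delta_{k+1}\lesssim(\xi_k+\delta_k)\delta_k^2$, so that $\xi_k=o(r_k^{-1})$ suffices. With acceleration the projected pencil can be arbitrarily close to a singular one. The next proof shows that this occurs only after an unusually accurate shift, which in turn forces unusually accurate expansions.

**Theorem 2** (Convergence of accelerated TRQI)**.** *Let $\eta>0$ and $-\frac12\le\alpha\le1$. There are constants $K,\delta_*>0$ with the following property. Every admissible run of accelerated TRQI with $\delta_1\le\delta_*$ and $\xi_k\le\eta r_k^\alpha$ is well defined until it stops with $\lambda_k=\lambda$, and*

$$\delta_k\le m_k,\qquad|\lambda_k-\lambda|\le Km_k^2,\qquad\text{where}\quad m_1=K\delta_1,\quad m_{k+1}=Km_k^{2+\alpha}\le\tfrac12m_k .$$

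*Proof.* For subspaces $\mathcal S\subset\mathcal X$ and $\mathcal T\subset\mathcal Y$ of equal dimension, with bases $S,T$, put

$$R(z)=S\,(T^HC(z)S)^{-1}T^H$$

whenever the inverse exists. For zero subspaces put $R=0$. If $|z-\theta|\,\|M\|\,\|R(\theta)\|\le\frac12$, then $R(z)$ exists and

$$R(z)=\big(I-(z-\theta)R(\theta)M\big)^{-1}R(\theta),\qquad\|R(z)\|\le2\|R(\theta)\|. \tag{6}$$

We prove by induction that $\mathcal U_k=\mathcal S_k\oplus\operatorname{span}\{x+d_k\}$ and $\mathcal V_k=\mathcal T_k\oplus\operatorname{span}\{y+e_k\}$, with $\mathcal S_k\subset\mathcal X$ and $\mathcal T_k\subset\mathcal Y$ of dimension $k-1$, that the associated $R_k(\lambda_k)$ exists, and that

$$\delta_k\le m_k,\qquad |\lambda_k|\,\big(1+\|R_k(\lambda_k)\|\big)\le m_k\delta_k. \tag{7}$$

For $k=1$ this follows from Lemma 1 if $K$ is large. The implied constants below do not depend on $K$. We may therefore fix $K$ afterwards, and then choose $\delta_*$ so that the $m_k$ are as small as required and $m_{k+1}\le m_k/2$.

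Assume (7) and $\theta:=\lambda_k\ne0$. Drop the index $k$ and write $C=C(\theta)$, $R=R_k(\theta)$ and $\zeta=\delta^\alpha$. Since $-\frac12\le\alpha\le1$,

$$\xi+\delta\lesssim\zeta,\qquad \zeta^2\delta\le1,\qquad\zeta\delta\le\sqrt\delta. \tag{8}$$

Lemma 1 applies and gives $\|\tilde d\|,\|\tilde e\|\lesssim\zeta|\theta|$.

*The enlarged spaces.* By (5), the Petrov conditions read

$$T^HCd=0,\qquad e^HCS=0,\qquad e^HCd=\theta.$$

Put $\hat d=(I-RC)\tilde d$ and $\hat e^H=\tilde e^H(I-CR)$. By (7) and (8),

$$\|\hat d\|,\|\hat e\|\lesssim\zeta m\delta\le m\sqrt\delta.$$

The vectors $s=d-\hat d$ and $t=e-\hat e$ satisfy $T^HCs=0$ and $t^HCS=0$. Since $\hat d-\tilde d\in\mathcal S$ and $\hat e-\tilde e\in\mathcal T$,

$$t^HCs=\theta-e^HC\tilde d-\tilde e^HCd+\tilde e^HC\hat d=\theta\,\big(1+O(\zeta\delta+\zeta^2\delta m)\big).$$

Thus $|t^HCs|\ge|\theta|/2$ by (8). In particular $s\notin\mathcal S$ and $t\notin\mathcal T$. With $\mathcal S_{k+1}=\mathcal S\oplus\operatorname{span}\{s\}$ and $\mathcal T_{k+1}=\mathcal T\oplus\operatorname{span}\{t\}$ we obtain

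$$\mathcal U_{k+1}=\mathcal S_{k+1}\oplus\operatorname{span}\{x+\tilde d\},\qquad \mathcal V_{k+1}=\mathcal T_{k+1}\oplus\operatorname{span}\{y+\tilde e\},$$

and $R_{k+1}(\theta)=R+st^H/(t^HCs)$. Now $\|s\|\|t\|\lesssim\delta^2+m^2\delta\lesssim m\delta$. Together with (6) and (7), this gives

$$|\theta|\,\big(1+\|R_{k+1}(z)\|\big)\lesssim m\delta\qquad\text{for }|z|\le3|\theta|. \tag{9}$$

*The new triple.* On this disc define

$$d(z)=\big(I-R_{k+1}(z)C(z)\big)\tilde d,\qquad e(z)^H=\tilde e^H\big(I-C(z)R_{k+1}(z)\big).$$

Take the Schur complement of the block belonging to $\mathcal S_{k+1},\mathcal T_{k+1}$ and use (5). The Petrov values in the disc are then the zeros of $z-\tilde e^HC(z)d(z)$, with Petrov vectors $x+d(z)$ and $y+e(z)$. By (8) and (9),

$$\|d(z)\|,\|e(z)\|\lesssim\zeta m\delta,\qquad|\tilde e^HC(z)d(z)|\lesssim\zeta|\theta|\,\|d(z)\|\lesssim m|\theta|. \tag{10}$$

Rouché's theorem gives exactly one Petrov value in the disc, and its modulus is at most $|\theta|/2$. All other Petrov values are at distance more than $2|\theta|$ from $\theta$, so this one is selected.

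From (10) we get $\delta_{k+1}\lesssim\zeta m\delta$ and $|\lambda_{k+1}|\lesssim\zeta|\theta|\delta_{k+1}$. Then (9) gives

$$|\lambda_{k+1}|\,\big(1+\|R_{k+1}(\lambda_{k+1})\|\big)\lesssim\zeta m\delta\;\delta_{k+1}.$$

Since $\zeta m\delta=m\delta^{1+\alpha}\le m^{2+\alpha}$, this proves (7) for $k+1$. The eigenvalue bound follows from Lemma 1. □

**Remark 3.** *Let $\kappa=\|M\|\|u_k\|\|v_k\|/|v_k^HMu_k|$. If (2) holds with $\kappa\xi_k<1$, then rescaling $\tilde u_k,\tilde v_k$ achieves (3) and replaces $\xi_k$ by at most $(1+\kappa)\xi_k/(1-\kappa\xi_k)$. The subspaces are unchanged. For small tolerances, the cases $\alpha=0$ and $\alpha=1$ therefore extend the TRQI statements of [3, Theorems 2 and 3], as R-orders, to the accelerated method with any inner solver.*

**Remark 4.** *Theorem 2 provides a safe replacement for (4). If $\tau^R:=r_{v_k}^Hs_k/(v_k^HMu_k)\ne0$, then $(u_k+s_k)/\tau^R$ satisfies (3) and has the residual $\Pi_1C_k(u_k+s_k)/\tau^R$. It therefore suffices to require $\tau^R\ne0$ and*

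$$\|\Pi_1C_k(u_k+s_k)\|\le\eta\,|\tau^R|\,r_k^{-1/2}\,\|Mu_k\|,$$

*together with the analogous conditions for $t_k$.*

## 3 Loss of the eigenvalue under subspace acceleration

We first describe pairs of subspaces whose Petrov values ignore $\lambda$, and show that exact solves preserve this property. We then reach such a pair by two admissible steps. The right and left errors will lie mainly in invariant subspaces for disjoint sets of eigenvalues, a configuration familiar from incurable breakdown of the two-sided Lanczos process [10].

Fix $0<\varepsilon\le1$ so small that the closed discs of radius $2\varepsilon$ about the distinct finite eigenvalues are disjoint and, in the case of TII, do not contain $\theta$.

### 3.1 Subspaces which hide an eigenvalue

Let $D=\operatorname{diag}(\mu_1,\dots,\mu_N)$ contain distinct finite eigenvalues of the pencil, and let $w=(1,\omega,\dots,\omega^{N-1})^T$ with $\omega>0$. For $1\le j\le N$ we call the rational Krylov space [11]

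$$\mathcal K=\{p(D)\pi(D)^{-1}w:\ \deg p<j\}$$

*graded* if $\pi$ is monic of degree less than $j$, and each zero of $\pi$ either is the fixed shift $\theta$ or satisfies $0<|z-\mu_l|<\varepsilon$ for some $l\le j$. Its dimension is $j$.

**Lemma 5** (Graded spaces)**.** *For all sufficiently small $\omega$, every graded space $\mathcal K$ of dimension $j$, with basis $W$, has the following properties.*

1. *The polynomial $\det W^T(D-zI)W$ has degree $j$ and one zero in each disc $|z-\mu_l|<\varepsilon$, $l\le j$. If $j=N$, these zeros are the $\mu_l$. If $j<N$, none of them is.*
2. *Let $j<N$, let $\vartheta$ be one of the zeros, and let $0\ne a\in\mathcal K$ satisfy $W^T(D-\vartheta I)a=0$. Then $\mathcal K+\operatorname{span}\{(D-\sigma I)^{-1}a\}$ is graded of dimension $j+1$, both for $\sigma=\vartheta$ and for the fixed shift $\sigma=\theta$. Moreover, $a^Ta\ne0$ and $a^T(D-\vartheta I)^{-1}a\ne0$.*

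*Proof.* Put $b_l=\omega^{2l-2}/\pi(\mu_l)^2$. Uniformly in $\pi$, the numbers $|\pi(\mu_l)|$ are bounded above for all $l$ and bounded away from zero for $l>j$. Hence

$$b_l/b_i=O(\omega^2)\qquad\text{for }l>\max\{i,j\}. \tag{11}$$

In the monomial basis, the Cauchy-Binet formula gives Heine's expression (cf. [15, Section 2.2])

$$\det W^T(D-zI)W=\sum_{|J|=j}\Delta_J^2\prod_{l\in J}b_l(\mu_l-z),$$

where $\Delta_J\ne0$ is the Vandermonde determinant of the $\mu_l$, $l\in J$. Let $\chi$ be this polynomial divided by $\Delta_{\{1,\dots,j\}}^2b_1\cdots b_j$. By (11), $\chi\to\prod_{l\le j}(\mu_l-z)$ as $\omega\to0$, uniformly in $\pi$. This locates the zeros.

For $i\le j<N$, only sets $J\not\ni i$ contribute to $\chi(\mu_i)$. By (11), the set $\{1,\dots,j+1\}\setminus\{i\}$ dominates, so

$$|\chi(\mu_i)|\asymp|b_{j+1}/b_i|\ne0. \tag{12}$$

For $j=N$ the matrix $W$ is invertible. This proves part 1.

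Write $a=p(D)\pi(D)^{-1}w$. The polynomial $(z-\vartheta)p$ has degree at most $j$. It is orthogonal to all polynomials of degree less than $j$ in the bilinear form with weights $b_l$ at the points $\mu_l$. Since $W^TW$ is nonsingular, this determines it up to a factor, independently of which zero $\vartheta$ was chosen. It therefore vanishes at all zeros of $\chi$, and we may take $p=\chi/(z-\vartheta)$.

In particular $p(\sigma)\ne0$. Hence $p$ and the polynomials $(z-\sigma)q$, $\deg q<j$, span all polynomials of degree at most $j$. The enlarged space is thus graded, with denominator $(z-\sigma)\pi$.

Finally, let $\vartheta$ lie in the $i$th disc, and consider

$$a^Ta=\sum_lb_lp(\mu_l)^2,\qquad a^T(D-\vartheta I)^{-1}a=\sum_l\frac{b_lp(\mu_l)^2}{\mu_l-\vartheta}.$$

In both sums the $i$th term has modulus $\gtrsim|b_i|$. The other terms are $O(\omega^2|b_i|)$, by (11) for $l>j$ and by (11) and (12) for $l\le j$. Neither sum vanishes. □

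Now let $\Lambda_1,\Lambda_2$ be disjoint ordered sets of simple finite eigenvalues different from $\lambda$, of sizes $n_1,n_2$. Collect them in diagonal matrices $D_i$ and their eigenvectors in matrices $X_i,Y_i$, so that

$$AX_i=MX_iD_i,\qquad Y_i^HA=D_iY_i^HM,\qquad[y,Y_1,Y_2]^HM[x,X_1,X_2]=I.$$

Take $\omega$ so small that Lemma 5 holds for $D_1$ and $D_2$. We call $(\mathcal U,\mathcal V)$ *split of type $(j_1,j_2)$* if there are bases $W_i$ of graded spaces for $D_i$, of dimensions $j_i$, and bases of $\mathcal U,\mathcal V$ of the form

$$U=[X_1W_1,\ U_2],\qquad V=[V_1,\ Y_2\overline{W_2}],\qquad V_1^HMX_1=W_1^T,\quad Y_2^HMU_2=W_2. \tag{13}$$

The components of $U_2$ along $x$ and of $V_1$ along $y$ are unrestricted. Split spaces can therefore be arbitrarily close to containing $x$ and $y$.

**Lemma 6** (Exact solves preserve splitting)**.** *Let $(\mathcal U_k,\mathcal V_k)$ be split of type $(j_1,j_2)$. Then all Petrov values are simple, and they consist of $j_1$ points within $\varepsilon$ of $\Lambda_1$ and $j_2$ points within $\varepsilon$ of $\Lambda_2$. Let $(\lambda_k,u_k,v_k)$ be any Petrov triple with $\lambda_k$ in the $i$th group.*

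1. *If $j_i=n_i$, then $\lambda_k\in\Lambda_i$.*
2. *If $j_i<n_i$, then $\lambda_k$ is not an eigenvalue, $v_k^HMu_k\ne0$ and $v_k^HMC(\lambda_k)^{-1}Mu_k\ne0$. An exact step of TII, TRQI or TJD produces a split pair with $j_i$ increased by one.*

*Proof.* From (13),

$$V^HC(z)U=\begin{bmatrix}W_1^T(D_1-zI)W_1&*\\0&W_2^T(D_2-zI)W_2\end{bmatrix}.$$

Lemma 5 gives the statements on Petrov values. The diagonal blocks are complex symmetric and have no common eigenvalue. Let $a$ be the vector of Lemma 5 for the $i$th block and $\vartheta=\lambda_k$, and put $\tilde a=(D_i-\theta_kI)^{-1}a$.

If $i=1$, the triangular form shows that, after scaling, $u_k=X_1a$ and $v_k^HMX_1=a^T$. The exact solutions of the two linear systems then satisfy $\tilde u_k=X_1\tilde a$ and $\tilde v_k^HMX_1=\tilde a^T$.

If $i=2$, we have $v_k=Y_2\overline a$ and $Y_2^HMu_k=a$. Hence $\tilde v_k=Y_2\overline{\tilde a}$ and $Y_2^HM\tilde u_k=\tilde a$.

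In both cases (13) holds again with $[W_i,\tilde a]$, which spans a graded space. The two scalars in part 2 equal $a^Ta$ and $a^T(D_i-\lambda_kI)^{-1}a$, and so are nonzero. Consequently the TJD correction equations are uniquely solvable, and they give nonzero multiples of the exact TRQI expansions. □

### 3.2 Failure after two inexact steps

**Theorem 7** (Loss of the eigenvalue)**.** *Let $\Lambda_1,\Lambda_2$ be as above with $n_1\ge1$ and $n_2\ge2$, and let $\varepsilon>0$ be arbitrarily small. Let $\xi_k=\varphi(r_k)$, where $\varphi:(0,\infty)\to(0,\infty)$ is continuous. Consider Algorithm 1 in one of the following cases:*

- *(a) TRQI, with $\limsup_{r\to0}\sqrt r\,\varphi(r)=\infty$;*
- *(b) TJD;*
- *(c) TII, with any fixed shift which is not an eigenvalue.*

*Then there are starting vectors with $\delta_1\le\varepsilon$ and admissible expansions for $k=1,2$ such that the following holds if all later solves are exact.*

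1. *For every $k\ge3$ in the run, all Petrov values lie within $\varepsilon$ of $\Lambda_1\cup\Lambda_2$.*
2. *The run stops with $\lambda_{k_*}\in\Lambda_1\cup\Lambda_2$, where $\min\{n_1+2,n_2+1\}\le k_*\le n_1+n_2$.*

*Both statements remain true if the Petrov triples of index $k\ge3$ are selected arbitrarily.*

*Proof.* By Lemma 6 it suffices to make $(\mathcal U_3,\mathcal V_3)$ split of type $(1,2)$. We use small positive parameters $\delta,\gamma,h,\omega$ with $\gamma\le\delta^2$. All implied constants are independent of these four parameters.

*Three auxiliary triples.* Let $w_i=(1,\omega,\dots,\omega^{n_i-1})^T$, and take the graded spaces $\operatorname{span}\{w_1\}$ and $\operatorname{span}\{w_2,D_2w_2\}$. Let $(\nu_1,a_1)$ be the pair $(\vartheta,a)$ with $W^T(D-\vartheta I)a=0$ for the first space, and let $(\nu_2,a_2)$, $(\nu_3,a_3)$ be those for the second.

The two spaces are within $O(\omega)$ of the spans of the first one and the first two coordinate vectors. Hence we can scale so that $a_i^Ta_i=1$ and each $a_i$ is within $O(\omega)$ of a coordinate vector. Put

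$$x_1=X_1a_1,\quad y_1=Y_1\overline{a_1},\qquad x_i=X_2a_i,\quad y_i=Y_2\overline{a_i}\quad(i=2,3).$$

Each $(\nu_i,x_i,y_i)$ is within $O(\omega)$ of an eigentriple with nonzero eigenvalue, and

$$[y,y_1,y_2,y_3]^HC(z)[x,x_1,x_2,x_3]=\operatorname{diag}(-z,\nu_1-z,\nu_2-z,\nu_3-z). \tag{14}$$

*The subspaces.* We build the run backwards. Put

$$\hat x=x+\gamma hx_2,\qquad\hat y=y+\gamma hy_1,$$

$$\mathcal U_3=\operatorname{span}\{x_1,\hat x,x_3\},\qquad\mathcal V_3=\operatorname{span}\{\hat y,y_2,y_3\}.$$

This pair is split of type $(1,2)$, with $U_2=[\hat x/(\gamma h),x_3]$ and $V_1=\hat y/(\gamma h)$. Next put

$$u_2=\hat x+\gamma x_3,\qquad v_2=\hat y+\gamma y_3,\qquad\lambda_2=\frac{\gamma^2\nu_3}{1+\gamma^2}.$$

With $\beta_i=(\nu_i-\lambda_2)/(\nu_3-\lambda_2)$ and $\sigma_i=\gamma h(1-\beta_i)/(1+\gamma^2)$ for $i=1,2$, define

$$f^R=x_1-h\beta_1x_3-\sigma_1u_2,\qquad f^L=y_2-h\overline{\beta_2}\,y_3-\overline{\sigma_2}\,v_2.$$

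Using (14) and the identity $(\nu_i-z)-\beta_i(\nu_3-z)=(1-\beta_i)(\lambda_2-z)$, we find

$$[v_2,f^L]^HC(z)[u_2,f^R]=\operatorname{diag}\big((1+\gamma^2)(\lambda_2-z),\ c\,(\nu-z)\big), \tag{15}$$

where

$$c\,(\nu-z)=h^2\beta_1\beta_2(\nu_3-z)-\sigma_1\sigma_2(1+\gamma^2)(\lambda_2-z).$$

Thus $|c|\asymp h^2$ and $\nu=\nu_3+O(\gamma^2)$. Finally put

$$\mathcal U_2=\operatorname{span}\{u_2,f^R\},\quad\mathcal V_2=\operatorname{span}\{v_2,f^L\},\qquad u_1=u_2+\delta f^R,\quad v_1=v_2+\delta f^L.$$

Then $\delta_1$, $\|r_{u_1}\|$ and $\|r_{v_1}\|$ are all $\asymp\delta$, while $\|r_{u_2}\|$ and $\|r_{v_2}\|$ are $\asymp\gamma$. By (15), the Petrov values of $(\mathcal U_2,\mathcal V_2)$ are $\lambda_2$ and $\nu$. As $\lambda_1$ and $\lambda_2$ are small, step 5 selects $(\lambda_2,u_2,v_2)$.

*The expansions.* For $k=1,2$ we have decompositions $u_k=u'+u''$ and $v_k=v'+v''$ with

$$[v',v'']^HC(z)[u',u'']=\operatorname{diag}\big(c'(\vartheta'-z),\ c''(\vartheta''-z)\big). \tag{16}$$

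The data are listed below. The last two columns also hold for the left vectors.

| $k$ | $u',v'$ | $u'',v''$ | $\vartheta',\vartheta''$ | $c',c''$ | $C(\vartheta')u'$ | $C(\vartheta'')u''$ |
|---|---|---|---|---|---|---|
| 1 | $u_2,v_2$ | $\delta f^R,\delta f^L$ | $\lambda_2,\nu$ | $1+\gamma^2,\ \delta^2c$ | $O(\gamma)$ | $O(\delta)$ |
| 2 | $\hat x,\hat y$ | $\gamma x_3,\gamma y_3$ | $0,\nu_3$ | $1,\ \gamma^2$ | $O(\gamma h)$ | $O(\gamma\omega)$ |

In both cases $\lambda_k-\vartheta'=c''(\vartheta''-\vartheta')/(c'+c'')$, which has modulus $\asymp|c''|$. For TRQI we take

$$\tilde u_k=\frac{u'}{\vartheta'-\theta_k}+\frac{u''}{\vartheta''-\theta_k},\qquad\tilde v_k=\frac{v'}{\overline{\vartheta'-\theta_k}}+\frac{v''}{\overline{\vartheta''-\theta_k}}. \tag{17}$$

The forward residual is

$$g_k^R=\frac{C(\vartheta')u'}{\vartheta'-\theta_k}+\frac{C(\vartheta'')u''}{\vartheta''-\theta_k}, \tag{18}$$

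and $g_k^L$ is analogous. By (16), $g_k^R\perp v',v''$ and $g_k^L\perp u',u''$. In particular (3) holds.

For TJD we rescale these vectors. By (16),

$$\tau:=\frac{v_k^HMu_k}{v_k^HM\tilde u_k}=\frac{v_k^HMu_k}{\tilde v_k^HMu_k}=(\vartheta'-\lambda_k)\big(1+O(|c''|)\big).$$

Take $s_k=\tau\tilde u_k-u_k$ and $t_k=\overline\tau\tilde v_k-v_k$. The residual vectors in (4) are then $\tau g_k^R$ and $\overline\tau g_k^L$. Also $s_k=-u''+O(|c''|)$ and $t_k=-v''+O(|c''|)$, so that

$$\|s_k\|\asymp\|t_k\|\asymp r_k. \tag{19}$$

For TII we use (17) with $\theta_k=\theta$, except that for $k=1$ we replace $\vartheta''$ by $\nu_1$ in $\tilde u_1$ and by $\nu_2$ in $\tilde v_1$. Formula (18) holds with the same replacement, and $C(\nu_1)f^R$ and $C(\nu_2)^Hf^L$ are $O(h+\omega)$.

In all cases $\operatorname{span}\{u_k,\tilde u_k\}=\operatorname{span}\{u',u''\}$, and likewise on the left. The run therefore generates the spaces constructed above. By (18), the expansions are admissible as soon as $\xi_k$ exceeds a constant multiple of the following entries.

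*Table 1: Sufficient tolerances for the two inexact steps.*

| $k$ | $r_k$ | TRQI | TJD | TII |
|---|---|---|---|---|
| 1 | $\asymp\delta$ | $\gamma/(\delta h)^2+\delta$ | $\gamma/\delta+h^2$ | $\gamma+h+\omega$ |
| 2 | $\asymp\gamma$ | $h/\gamma+\gamma$ | $h+\gamma^2\omega$ | $h+\omega$ |

*Parameters in cases (b) and (c).* Fix a small $\delta$. Then $r_1$ is confined to a compact interval, on which $\varphi$ has a positive minimum. Choose $\gamma$ so that its contribution to the first row of Table 1, including the constant, is below half of this minimum. Now $r_2$ is also confined to a compact interval, and sufficiently small $h$ and $\omega$ make both steps admissible. We also take $h\ll\gamma$.

*Parameters in case (a).* Fix $\omega$ and put $\gamma=\delta^3h^2$. The sufficient tolerances become

$$K_1\delta\quad\text{for }k=1,\qquad K_2\,\delta^{-3/2}r_2^{-1/2}\quad\text{for }k=2,$$

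with constants $K_1,K_2$. As $h\to0$, the number $r_1$ tends to the residual norm $r(\delta)$ of the pair $(x+\delta x_1,\ y+\delta y_2)$. The function $r(\delta)\asymp\delta$ is continuous, and $\varphi$ is unbounded near zero. We can thus fix an arbitrarily small $\delta$ with $\varphi(r(\delta))>1>K_1\delta$. The first step is then admissible for all small $h$.

The number $r_2\asymp\delta^3h^2$ depends continuously on $h$, so it takes all sufficiently small positive values. By the hypothesis on $\varphi$, there are arbitrarily small $h$ with $\sqrt{r_2}\,\varphi(r_2)\ge K_2\delta^{-3/2}$. For these $h$ the second step is admissible too.

It remains to check that the run does not stop at $k=1$ or $k=2$. We have $|\lambda_2|\asymp\gamma^2$ and $|\lambda_1-\lambda_2|\asymp\delta^2h^2$, and in each case one of these quantities is much smaller than the other. Hence $\lambda_1$ and $\lambda_2$ are small and nonzero, and neither is an eigenvalue. □

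Call a method *locally stable at $\lambda$* if for every $\varepsilon>0$ there is $\delta_*>0$ such that all admissible runs with $\delta_1\le\delta_*$ are well defined and satisfy $|\lambda_k-\lambda|\le\varepsilon$ throughout. Theorems 2 and 7 give the following characterization.

**Corollary 8** (The sharp tolerance)**.** *Suppose the pencil has at least three simple finite eigenvalues besides $\lambda$, and let $\xi_k=\varphi(r_k)$ with $\varphi$ positive and continuous. Accelerated TRQI is locally stable at $\lambda$ if and only if $\varphi(r)=O(r^{-1/2})$ as $r\to0$. Accelerated TJD and TII are not locally stable at $\lambda$ for any such $\varphi$.*

**Remark 9.** *The loss can last as long as the dimension permits. Suppose there are $n\ge4$ distinct finite eigenvalues, and the unwanted ones are not all equidistant from $\lambda$. Let $\Lambda_1$ consist of a farthest one, and let $\Lambda_2$ consist of the other $n-2$, with a nearest one listed first. For small $\varepsilon$, the selected value $\lambda_3$ lies in a disc about a point of $\Lambda_2$. By Lemma 5, step 5 then stays in that disc. Hence $k_*=n-1$.*

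## 4 Realization by tuned Petrov-Galerkin inner iterations

We now show that the expansions in cases (a) and (b) can come from the inner solver of [3]. Let $v^HMu=1$, and let $P$ be nonsingular with $v^HMP^{-1}Mu\ne0$. The tuned preconditioner of [3, (36a)] is given by

$$\mathbb S^{-1}=P^{-1}-\frac{P^{-1}Mu\,v^HMP^{-1}}{v^HMP^{-1}Mu}+uv^H. \tag{20}$$

It satisfies $\mathbb S^{-1}Mu=u$ and $\mathbb S^{-H}M^Hv=v$. With zero initial guesses, the second inner iterates of tuned TRQI are therefore the Petrov-Galerkin solutions on

$$\operatorname{span}\{u,\mathbb S^{-1}r_u\},\qquad\operatorname{span}\{v,\mathbb S^{-H}r_v\}.$$

The first iterates do not exist [3, Theorem 10]. On $v^\perp$, the matrix (20) acts as the projected preconditioner of TJD. The first inner iterates of TJD are thus the Petrov-Galerkin solutions on $\operatorname{span}\{\mathbb S^{-1}r_u\}$ and $\operatorname{span}\{\mathbb S^{-H}r_v\}$.

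**Theorem 10** (Failure with nearly exact preconditioners)**.** *In cases (a) and (b) of Theorem 7, the run can be chosen so that each pair of expansions results from two steps of the tuned Petrov-Galerkin method for TRQI, or from one step of the preconditioned Petrov-Galerkin method for TJD. The underlying preconditioners satisfy $\|P_k-C_k\|\le\varepsilon$ for $k=1,2$, and $P_k=C_k$ for $k\ge3$.*

*Proof.* Drop the index and scale so that $v^HMu=1$. Let $\tilde u,\tilde v$ be given by (17) for $k\le2$, and let them be the exact solutions for $k\ge3$. In every step $g^R\perp v,\tilde v$ and $g^L\perp u,\tilde u$. Moreover $v^HM\tilde u=\tilde v^HMu=:1/\tau$ is nonzero, by (16) or Lemma 6.

For $s=\tau\tilde u-u$ and $t=\overline\tau\tilde v-v$ it follows that $s\perp M^Hv$, $t\perp Mu$ and

$$[v,t]^HC[u,s]=\begin{bmatrix}0&\tau\\\tau&-\tau\end{bmatrix}. \tag{21}$$

For a scalar $\sigma$, define

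$$P=C-\tau\frac{g^Rs^H}{\|s\|^2}-\tau\frac{t\,(g^L)^H}{\|t\|^2}+\sigma\,Mu\,v^HM.$$

The orthogonality relations give

$$Ps=\tau Mu-r_u,\qquad P^Ht=\overline\tau M^Hv-r_v. \tag{22}$$

For $k\ge3$ take $\sigma=0$. Then $P=C$, and (20) is defined by Lemma 6.

For $k\le2$, (19) shows that $\|P-C\|$ is bounded by a constant times the sum of $|\sigma|$ and the TJD entry of Table 1. Both parameter choices in the proof of Theorem 7 allow this entry to be arbitrarily small. The matrix

$$\begin{bmatrix}P&Mu\\v^HM&0\end{bmatrix}\quad\text{is then close to}\quad\begin{bmatrix}C(\lambda)&Mx\\y^HM&0\end{bmatrix},$$

which is nonsingular because $\lambda$ is simple. Hence $v^HM\operatorname{adj}(P)Mu\ne0$. This number is the slope of the affine function $\sigma\mapsto\det P$. We can therefore choose $\sigma$ arbitrarily small so that $P$ is nonsingular and $v^HMP^{-1}Mu\ne0$.

Since $v^Hr_u=u^Hr_v=0$, equations (20) and (22) yield $\mathbb S^{-1}r_u=-s$ and $\mathbb S^{-H}r_v=-t$. The inner spaces are thus $\operatorname{span}\{u,s\}$, $\operatorname{span}\{v,t\}$ for TRQI and $\operatorname{span}\{s\}$, $\operatorname{span}\{t\}$ for TJD. By (21) the projected systems are nonsingular. By the orthogonality of $g^R$ and $g^L$, their solutions are $(\tilde u,\tilde v)$ and $(s,t)$, respectively. □

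## 5 A small example

Take $A=\operatorname{diag}(0,1,2,3)$, $M=I$, $\lambda=0$, $\Lambda_1=\{1\}$ and $\Lambda_2=\{2,3\}$. Then $\nu_i=i$, and $x=y$, $x_i=y_i$ are the coordinate vectors. Choose $\delta=10^{-1}$ and $\gamma=h=10^{-3}$.

To leading order, the relative residuals (4) of the forward and adjoint solves are $3\gamma/\delta=0.03$ and $3\gamma/(2\delta)=0.015$ in the first step. In the second step they are $2h/3$ and $h/3$. The second eigenvalue approximation is $\lambda_2\approx3\cdot10^{-6}$, and both $\mathcal U_3$ and $\mathcal V_3$ contain the wanted eigenvector up to an error of $10^{-6}$. However,

$$[\hat y,y_2,y_3]^H(A-zI)[x_1,\hat x,x_3]=\begin{bmatrix}10^{-6}(1-z)&-z&0\\0&10^{-6}(2-z)&0\\0&0&3-z\end{bmatrix}.$$

The entry $-z$, which carries the wanted eigenvalue, lies off the diagonal. The Petrov values are exactly $1$, $2$ and $3$.

## 6 Conclusions

We have determined how far the local theory of [3] extends to subspace acceleration without restarts. For TRQI with the normalization (3), the quadratic and cubic orders persist as R-orders, with no assumption on the projected pencils. The inner tolerance may even grow like $r^{-1/2}$. On every pencil with three further simple finite eigenvalues, any faster growth allows the eigenvalue to be lost. For TII and TJD with their usual criteria, no positive continuous function of $r$ prevents this. Remark 4 gives a computable criterion which repairs TJD.

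The negative results are worst-case statements in exact arithmetic. They use special starting pairs, and an outer convergence test with a threshold above $r_2$ would end these runs before the loss occurs. We have not shown that the loss can be produced with one preconditioner kept fixed for all steps. Whether Theorem 2 extends to thick restarts, or to selection by a fixed target, also remains open.
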